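# Exact Error Exponents for Fixed-Budget Support and Best-Arm Identification in Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the error probability can decay when the support of a sparse linear bandit must be found within $T$ pulls. This task is the first phase of the Lasso-OD algorithm of Yavas and Tan (2023), which uses a fixed E-optimal design. Let the arms have i.i.d. symmetric subgaussian entries with variance $v$ and peak magnitude $b\le\infty$, and let the nonzero coefficients have magnitude at least $\theta_{\min}$. For every sparsity $s$, as the dimension and the number of arms grow, the minimax error exponent tends to
$$\frac{v\,\theta_{\min}^2}{2}\,\min\Big\{1,\ \frac49\Big(3-\frac{v}{b^2}\Big)\Big\}.$$
The best fixed design attains $v\theta_{\min}^2/4$. Adaptivity therefore doubles the exponent when $v/b^2\le3/4$, and the gain falls to $16/9$ at $v/b^2=1$. On the hypercube, the exponent is exactly $\frac49\theta_{\min}^2$ in every dimension $d>s$. The lower bound on the error uses a two-stage change of measure. The matching algorithm caps the posterior mass of the leading sign pattern and pulls the arm of largest posterior variance. We also obtain the exact minimax exponent of best-arm identification for two families of sparse linear bandits.

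## 1 Introduction

In a linear bandit, each arm is a known vector in $\mathbb R^d$, and its mean reward is its inner product with an unknown parameter $\theta^*$. In fixed-budget best-arm identification (BAI), the agent has $T$ pulls and must then name the arm of largest mean. The optimal error exponent is usually known only up to constant factors (Carpentier and Locatelli, 2016; Yang and Tan, 2022). Komiyama et al. (2022) describe optimal rates through variational problems, and Degenne (2023) gives obstructions to a single instance-wise complexity.

Yavas and Tan (2023) study the case where $\theta^*$ has $s$ nonzero entries, each of magnitude at least $\theta_{\min}$. Their Lasso-OD algorithm screens the variables with a fixed design and the thresholded Lasso, and then runs a BAI algorithm on the survivors. Their variant PopArt-OD screens with the estimator of Jang et al. (2022). If every arm has squared norm at most $vd$, the screening step limits their two guarantees to exponents of at most $v\theta_{\min}^2/(512s^2)$ and $v\theta_{\min}^2/32$ (Appendix D). Their lower bound reveals the support to the agent, so it does not measure the cost of finding the support.

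Work on support recovery mostly concerns the signal strength or sample size needed for vanishing error. Jin et al. (2011) relate the non-adaptive problem to a multiple-access channel. Arias-Castro et al. (2013), Castro (2014), and Malloy and Nowak (2014) study adaptive sensing.

The closest results on exponents come from communication with feedback, which resembles the case $s=1$. Berlekamp (1964) finds the zero-rate feedback exponent of the binary symmetric channel; see also Zigangirov (1970). Its very noisy limit gives the constant $4/9$. Pinsker (1968) shows that feedback doubles the zero-rate exponent of the energy-constrained Gaussian channel. These are the two end values of our formula. In a sparse bandit, however, $s$ signals with unknown signs and magnitudes are superposed. Correlating two coordinates separates some pairs of supports but lets other pairs cancel.

**Contributions.** Our results are as follows.

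1. We prove a lower bound on the error probability of every adaptive algorithm, in terms of the peak and the average energy of the arms (Theorem 2).
2. We design an algorithm, Cap-VM, with a matching non-asymptotic upper bound (Theorem 1). The main step is a variance inequality showing that superposition and unknown magnitudes cost nothing in the exponent.
3. We deduce exact adaptive and non-adaptive exponents for support identification (Corollary 1 and Theorem 3) and for two BAI problems (Corollary 2). To our knowledge, these are the first exact adaptive exponents for $s\ge2$, and the transition at $v/b^2=3/4$ is new even for $s=1$.

## 2 Problem Formulation

Let $\mathcal A\subset\mathbb R^d$ consist of $K$ arms. At time $t\le T$, the agent chooses $a_t\in\mathcal A$ using past observations and receives
$$y_t=\langle a_t,\theta^*\rangle+\epsilon_t,$$
where the $\epsilon_t$ are independent and 1-subgaussian. We consider three tasks.

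- *Sign recovery:* output the pattern $\sigma^*=\operatorname{sign}(\theta^*)\in\{0,\pm1\}^d$.
- *$k$-screening*, for $s\le k<d$: output at most $k$ coordinates that include the support. Phase 1 of Lasso-OD is the case $k=s+s^2$.
- *BAI:* output the best arm. It is unique in all our examples.

Let $P_T$ be the minimax error probability of a task under $\mathcal N(0,1)$ noise. Its normalized exponent is
$$E=\liminf_{T\to\infty}\frac{-\ln P_T}{T\theta_{\min}^2}.$$
We write $E_{\rm sign}$, $E_{{\rm scr},k}$, and $E_{\rm BAI}$. A superscript "fix" restricts the agent to choosing all arms before seeing any reward. All our upper bounds on $E$ also hold for the limit superior.

**Notation.** Let $[n]=\{1,\dots,n\}$, and let $e_j$ be the $j$-th basis vector. The matrix $I_J$ projects onto the coordinates in $J$. For a distribution $\nu$ on $\mathcal A$, let $M(\nu)=\sum_a\nu_aaa^\top$. For $0<v\le b^2$, with $b=\infty$ allowed, define
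$$G(b,v)=\frac v2\min\Big\{1,\ \frac49\Big(3-\frac v{b^2}\Big)\Big\}.$$
This function is continuous and nondecreasing in each argument, and $\frac49v\le G(b,v)\le\frac12v$.

**Model assumptions.** The parameter ranges over all vectors with exactly $s$ nonzero entries, $1\le s<d$, whose magnitudes lie in $[\theta_{\min},\theta_{\max}]$. The agent knows $s$, $\theta_{\min}$, and $\theta_{\max}$. Mean rewards are bounded in magnitude by
$$B=\max\{1,\ s\theta_{\max}\max\nolimits_a\|a\|_\infty\}.$$
Our bounds on $E$ do not depend on $\theta_{\min}$ or $\theta_{\max}$. These can therefore be scaled so that all means lie in $[-1,1]$, as Yavas and Tan assume.

## 3 Our Algorithm: Cap-VM

*Capped-posterior variance maximization* (Cap-VM) uses arms that are large on a few chosen coordinates and well spread on the rest.

**Definition 1.** The set $\mathcal A$ is *$(r,b,v)$-rich* if, for every $J\subseteq[d]$ with $|J|\le r$ and every $z\in\{\pm1\}^J$, extended by zeros, some distribution $\nu$ satisfies
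$$M(\nu)\succeq b^2zz^\top+vI_{J^c}.$$

The case $J=\emptyset$ says that the E-optimal design has smallest eigenvalue at least $v$. The hypercube $\{\pm1\}^d$ is $(\infty,1,1)$-rich: fix $a_J=z$ and draw the other signs independently. Random arm sets are also rich (Appendix C).

### 3.1 Motivation for Cap-VM

The useful information in a pull is half the posterior variance of its mean reward. To keep this variance large, we never let the leading pattern hold more than a fraction $\omega$ of the posterior.

To choose $\omega$, take $s=b=\theta_{\min}=1$. If the remaining mass sits on one challenger, an arm that gives the two opposite signs has variance $4\omega(1-\omega)$. If it is spread evenly over many coordinates and both signs, the variance is about $\omega(1-\omega)+v(1-\omega)$. The two values agree at $\omega=v/3$. A completely diffuse posterior gives variance $v$. The smaller of the two resulting values is $2G(1,v)$.

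Reserving a fixed share for the leader is reminiscent of top-two sampling (Russo, 2016). Here the share applies to posterior mass rather than to pulls.

### 3.2 Cap-VM Algorithm

Let $\Theta_T$ contain the $s$-sparse vectors whose nonzero magnitudes lie on the uniform grid of $T+1$ points in $[\theta_{\min},\theta_{\max}]$. Set
$$\Lambda=s\ln(2d(T+1)),\qquad N=\big\lceil B^2\sqrt{T/\Lambda}\,\big\rceil,\qquad \omega=\max\Big\{\frac14,\frac v{3b^2}\Big\}.$$
Then $|\Theta_T|\le e^\Lambda$. For $\theta\in\Theta_T$ and a pattern $\sigma$, define
$$W_t(\theta)=\exp\Big\{-\frac1{2N}\sum_{i\le t}(y_i-\langle a_i,\theta\rangle)^2\Big\},\qquad Z_t(\sigma)=\sum_{\theta\in\Theta_T:\ \operatorname{sign}\theta=\sigma}W_t(\theta).$$
The *leader* $\hat\sigma_t$ is a maximizer of $Z_t$. Let $Z'_t=\sum_{\sigma\ne\hat\sigma_t}Z_t(\sigma)$.

**Algorithm 1 (Cap-VM).** For $t=0,\dots,T-1$:

1. Set $c_t=\min\big\{1,\ \frac{\omega Z'_t}{(1-\omega)Z_t(\hat\sigma_t)}\big\}$.
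2. Let $w_t$ be the distribution on $\Theta_T$ proportional to $c_tW_t(\theta)$ when $\operatorname{sign}\theta=\hat\sigma_t$, and to $W_t(\theta)$ otherwise.
3. Pull an arm $a_{t+1}$ that maximizes $\operatorname{Var}_{\theta\sim w_t}\langle a,\theta\rangle$.

Output $\hat\sigma_T$.

The running time is polynomial for fixed $s$. Each $w_t$ is *$\omega$-capped*, meaning that either every pattern has probability at most $\omega$, or some pattern has probability exactly $\omega$.

## 4 Main Results

### 4.1 Upper Bound on the Error Probability of Cap-VM

In this subsection, $\mathcal A$ is $(r,b,v)$-rich with $4\le r\le\infty$ and $0<v\le b^2<\infty$.

**Lemma 1.** Every $\omega$-capped distribution on $\Theta_T$ satisfies
$$\max_{a\in\mathcal A}\operatorname{Var}\langle a,\theta\rangle\ge\theta_{\min}^2\Big(2G(b,v)-\frac vr\Big).$$

The proof is in Appendix A.

**Theorem 1.** For every parameter $\theta^*$ in the model, Cap-VM satisfies
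$$\mathbb P[\hat\sigma_T\ne\sigma^*]\le\exp\Big\{-T\theta_{\min}^2\Big(G(b,v)-\frac v{2r}\Big)+2B^2\big(\sqrt{T\Lambda}+1\big)+\Lambda\Big\}.$$

*Proof.* Define the potential
$$\Psi_t=\min_\sigma\ \min_{0<c\le1}\ c^{-\omega}\Big(cZ_t(\sigma)+\sum_{\sigma'\ne\sigma}Z_t(\sigma')\Big).$$
For each $c$, the best $\sigma$ is the leader. Differentiating in $c$ then shows that $(\hat\sigma_t,c_t)$ is a minimizer. Using the same pair at time $t+1$ gives
$$\Psi_{t+1}\le\Psi_t\ \mathbb E_{\theta\sim w_t}\big[W_{t+1}(\theta)/W_t(\theta)\big].\tag{1}$$

Round the magnitudes of $\theta^*$ to the grid to obtain $\theta'\in\Theta_T$. It has pattern $\sigma^*$, and its means are within $B/T$ of the true means. Put $U_t=(\Psi_t/W_t(\theta'))^N$, so that $U_0\le e^{N\Lambda}$. If $\hat\sigma_T\ne\sigma^*$, then $\Psi_T\ge Z'_T\ge W_T(\theta')$. Hence the error probability is at most $\mathbb EU_T$.

Condition on the first $t$ rounds, and let $\zeta=y_{t+1}-\langle a_{t+1},\theta'\rangle$. Let $h_1,\dots,h_N$ be independent copies of $\langle a_{t+1},\theta-\theta'\rangle$ with $\theta\sim w_t$, and let $\bar h$ be their average. Writing the $N$-th power in (1) as an expectation over these copies, we get
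$$\frac{\mathbb EU_{t+1}}{U_t}\le\mathbb E\exp\Big\{\zeta\bar h-\frac1{2N}\sum_ih_i^2\Big\}\le e^{2B^2/T}\,\mathbb Ee^{-\hat V/2},$$
where $\hat V=N^{-2}\sum_{i<j}(h_i-h_j)^2$. The second step uses the subgaussian noise, $|\zeta-\epsilon_{t+1}|\le B/T$, and $|\bar h|\le2B$.

We have $\mathbb E\hat V\ge\operatorname{Var}h_1-B^2/N$. Changing one $h_i$ changes $\hat V/2$ by at most $2B^2/N$. The moment generating function form of McDiarmid's inequality therefore gives
$$\mathbb Ee^{-\hat V/2}\le\exp\Big\{-\frac{\mathbb E\hat V}2+\frac{B^4}{2N}\Big\}\le\exp\Big\{-\frac{\operatorname{Var}h_1}2+\frac{B^4}N\Big\}.$$
Bound $\operatorname{Var}h_1$ by Lemma 1 and iterate over $t$. Finally, $N\Lambda+TB^4/N\le2B^2\sqrt{T\Lambda}+\Lambda$. ∎

For bounded $B$, the remainder terms are $o(T)$ whenever $s\ln(dT)=o(T)$. They do not involve $K$.

### 4.2 Lower Bounds on the Error Probability

Here the noise is $\mathcal N(0,1)$. A *reference environment* returns $y_t=q_t+\epsilon_t$, where $q_t$ may depend on everything determined before $y_t$. The *cost* of a parameter along a trajectory is
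$$\operatorname{cost}(\theta)=\frac12\sum_{t\le T}(q_t-\langle a_t,\theta\rangle)^2 .$$

**Lemma 2.** Fix an algorithm, a reference environment, and at most $2d$ parameters. Suppose that on every trajectory the output is wrong for one of these parameters whose cost is at most $C$. Then the error probability under one of them is at least $\exp\{-(\sqrt C+\sqrt{\ln(4d)})^2\}$.

This is a standard change of measure, proved in Appendix B. We apply it to
$$\theta^{\rm c}=\theta_{\min}\sum_{i<s}e_i,\qquad\theta^{j,\pm}=\theta^{\rm c}\pm\theta_{\min}e_j\quad(j\ge s),\qquad\theta^0=\theta^{s,+}.$$

**Theorem 2.** Let $\mathcal A\subseteq[-b,b]^d$ and $0<v\le b^2$. Let $\mathcal L\subseteq\{s+1,\dots,d\}$ be nonempty, with $|\mathcal L|^{-1}\sum_{j\in\mathcal L}a_j^2\le v$ for every arm. Consider a task in which, for each $j\in\mathcal L$, no answer is correct for two of $\theta^0,\theta^{j,+},\theta^{j,-}$. Then every algorithm has worst-case error probability at least
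$$\exp\Big\{-\Big(\theta_{\min}\sqrt{(T+1)G(b,v)}+\sqrt{\ln(4d)}\Big)^2\Big\}.$$
If $v>\frac34b^2$, the bound holds even when $\theta^{j,+}$ and $\theta^{j,-}$ share an answer.

*Proof.* If $v\le\frac34b^2$, take $q_t=\langle a_t,\theta^{\rm c}\rangle$. By averaging, some $j\in\mathcal L$ has $\operatorname{cost}(\theta^{j,+})=\operatorname{cost}(\theta^{j,-})\le T\theta_{\min}^2v/2$. The output is wrong for one of the two, and Lemma 2 applies.

Otherwise, set
$$\omega=\frac v{3b^2},\qquad\alpha=\frac{4(1-2\omega)}{3(1-\omega)}\in(0,1),\qquad T_1=\lceil\alpha T\rceil .$$
Measure costs in units of $\theta_{\min}^2b^2/2$. In these units, $\theta_{\min}^2G(b,v)$ equals $4\omega(1-\omega)$.

*Stage 1.* For $t\le T_1$, take $q_t=\langle a_t,\theta^{\rm c}+\omega\theta_{\min}e_s\rangle$. Each round costs $\theta^0$ at most $(1-\omega)^2$. Averaged over $j\in\mathcal L$ and both signs, it costs $\theta^{j,\pm}$ at most $\omega^2+3\omega$, since the cross terms cancel. Let $\theta^1$ be the cheapest of these parameters at time $T_1$.

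*Stage 2.* For $t>T_1$, take $q_t=\langle a_t,\omega\theta^0+(1-\omega)\theta^1\rangle$. We have $|\langle a_t,\theta^0-\theta^1\rangle|\le2b\theta_{\min}$. Thus each round costs $\theta^0$ at most $4(1-\omega)^2$ and $\theta^1$ at most $4\omega^2$.

Adding the two stages,
$$\operatorname{cost}(\theta^0)\le(1-\omega)^2(4T-3T_1)\le4\omega(1-\omega)T,$$
$$\operatorname{cost}(\theta^1)\le4\omega^2T+3\omega(1-\omega)T_1\le4\omega(1-\omega)(T+1).$$
The output is wrong for $\theta^0$ or for $\theta^1$, so Lemma 2 applies again. ∎

The next result covers false positives and fixed designs. Its proof is in Appendix B.

**Proposition 1.**

(a) If $\|a\|_2^2\le vd$ for every arm, then $E_{{\rm scr},k}\le\frac v2\cdot\frac d{d-k}$.

(b) Suppose that $\sum_{j\ge s}a_j^2\le v(d-s+1)$ for every arm. Suppose also that a fraction $f>0$ of the pairs $(\theta^{j,+},\theta^{l,\pm})$ with $j\ne l$ have no common correct answer. Then $E^{\rm fix}\le v/(4f)$.

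(c) If $M(\nu)\succeq vI$ for some $\nu$, then $E^{\rm fix}_{\rm sign}\ge v/4$.

### 4.3 Exact Exponents

Taking $b=v=1$ and $r=\infty$ in Theorems 1 and 2 and in Proposition 1 gives the following.

**Corollary 1.** For $\mathcal A=\{\pm1\}^d$ and all $1\le s<d$,
$$E_{\rm sign}=E_{{\rm scr},s}=\frac49,\qquad E^{\rm fix}_{\rm sign}=E^{\rm fix}_{{\rm scr},s}=\frac14 .$$

Exponentially many arms are not needed for this gain. Let all arm entries be independent copies of a symmetric subgaussian variable $\xi$, with variance $v>0$ and $b=\operatorname{ess\,sup}|\xi|\le\infty$. Let $d\to\infty$ with
$$K/d\to\infty,\qquad\ln K=o(d).\tag{2}$$
The limits below hold in probability over the arm set.

**Theorem 3.** Under (2), if $s\le k=o(d)$, then
$$E_{\rm sign}\to G(b,v),\qquad E_{{\rm scr},s}\to G(b,v),\qquad E^{\rm fix}_{\rm sign}\to\frac v4,$$
$$G(b,v)-o(1)\le E_{{\rm scr},k}\le\frac v2+o(1).$$

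When $v\le\frac34b^2$, the last two bounds coincide. The best possible exponent for phase 1 of Lasso-OD is then $v\theta_{\min}^2/2$, and its $s^2$ false positives are of no use to an adaptive agent.

**Corollary 2.** Assume (2), and let $s$ be fixed. In each of the following settings, $E_{\rm BAI}\to G(b,v)$ and $E^{\rm fix}_{\rm BAI}\to v/4$.

(a) The magnitudes are known, that is, $\theta_{\max}=\theta_{\min}$, and $\xi$ is either Gaussian or bounded and atomless.

(b) The magnitudes are unknown, and the random arms are supplemented by the arms $b_*x$ for all $x\in\{0,\pm1\}^d$ with $s$ nonzero entries. Here $b_*$ is $1+1/d$ times the largest magnitude of a random entry.

Both results are proved in Appendix C. In these settings, the optimal exponent exceeds the Lasso-OD guarantee by a factor of at least $227s^2$, and the PopArt-OD guarantee by a factor of at least $14$. No estimator based on a fixed design reaches it.

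## 5 Examples

The table evaluates the limits in Theorem 3.

| Entry distribution | $v/b^2$ | $G(b,v)/v$ | Gain over fixed designs |
|---|---|---|---|
| Gaussian | $0$ | $1/2$ | $2$ |
| Uniform on $[-1,1]$ | $1/3$ | $1/2$ | $2$ |
| $\pm\cos(\pi/4+Z)$, $Z\sim\mathcal N(0,0.01)$ | $1/2$ | $1/2$ | $2$ |
| Uniform on $\pm[0.8,1]$ | $61/75$ | $328/675$ | $\approx1.94$ |
| Uniform on $\{\pm1\}$ | $1$ | $4/9$ | $16/9$ |

The third row, with known magnitudes $1/\sqrt s$, is the second example in the appendix of Yavas and Tan (2023). In the limit (2), its minimax BAI exponent is $1/(4s)$ per pull. The best fixed design gives $1/(8s)$, and the Lasso-OD guarantee is at most $1/(1024s^3)$. These are asymptotic values, not predictions for the small instances simulated there.

## 6 Conclusion

On random arm sets, the optimal exponent for finding the support depends only on $\theta_{\min}$ and on the variance and peak of the entries. It does not depend on the sparsity or on whether the magnitudes are known.

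We do not determine the sharp BAI constant when small reward gaps, rather than the support, are the bottleneck. We also do not determine $E_{{\rm scr},k}$ for $k>s$ and $v>\frac34b^2$, which is related to list decoding with feedback (Gupta and Zhang, 2025). Finally, it would be useful to attain $G(b,v)$ in time polynomial in $s$.

## References

- E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Trans. Inf. Theory*, 2013.
- E. Berlekamp. *Block Coding with Noiseless Feedback*. PhD thesis, MIT, 1964.
- A. Carpentier and A. Locatelli. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*, 2016.
- R. Castro. Adaptive sensing performance lower bounds for sparse signal detection and support estimation. *Bernoulli*, 2014.
- R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
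- M. Gupta and R. Y. Zhang. List decoding bounds for binary codes with noiseless feedback. *ITCS*, 2025.
- K. Jang, C. Zhang, and K.-S. Jun. PopArt: Efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- Y. Jin, Y.-H. Kim, and B. Rao. Limits on support recovery of sparse signals via multiple-access communication techniques. *IEEE Trans. Inf. Theory*, 2011.
- J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
- M. Malloy and R. Nowak. Near-optimal adaptive compressed sensing. *IEEE Trans. Inf. Theory*, 2014.
- M. Pinsker. The probability of error in block transmission in a memoryless Gaussian channel with feedback. *Probl. Inf. Transm.*, 1968.
- D. Russo. Simple Bayesian algorithms for best arm identification. *COLT*, 2016.
- J. Spencer and P. Winkler. Three thresholds for a liar. *Combin. Probab. Comput.*, 1992.
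- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- J. Yang and V. Y. F. Tan. Minimax optimal fixed-budget best arm identification in linear bandits. *NeurIPS*, 2022.
- R. C. Yavas and V. Y. F. Tan. Fixed-budget best-arm identification in sparse linear bandits. arXiv:2311.00481, 2023.
- K. Zigangirov. Upper bounds for the error probability for channels with feedback. *Probl. Inf. Transm.*, 1970.

## Appendix A: Proof of Lemma 1

### A.1 Preliminaries

If $v<\frac34b^2$, lower $b$ to $\sqrt{4v/3}$. This preserves richness, $G$, and $\omega$. After rescaling, we may assume that
$$\theta_{\min}=b=1,\qquad v=3\omega,\qquad\tfrac14\le\omega\le\tfrac13,\qquad V:=2G=4\omega(1-\omega).$$
Let $\sigma=\operatorname{sign}\theta$, $m=\mathbb E\sigma$, $\Sigma=\operatorname{Cov}\theta$, and $\mathcal V=\max_aa^\top\Sigma a$. Since $\mathcal V\ge\operatorname{tr}(M(\nu)\Sigma)$ for every $\nu$, richness gives
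$$\mathcal V\ge\operatorname{Var}\langle z,\theta\rangle+v\sum_{j\notin J}\operatorname{Var}\theta_j\qquad(|J|\le r,\ z\in\{\pm1\}^J).\tag{3}$$

If a random vector $Y$ differs from a fixed $y_0$ with probability $p$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}\operatorname{Cov}Y\ge(1-p)\,\mathbb E\|Y-y_0\|_2^2.\tag{4}$$

The following lemma removes the unknown magnitudes.

**Lemma 3.** Let $R\succeq0$ have unit diagonal and nonpositive off-diagonal entries. Suppose that $\sum_{l\ne j}|R_{jl}|(1\pm m_l)\le1\pm m_j$ for every $j$ and both signs. Then $\operatorname{tr}(R\Sigma)\ge\operatorname{tr}(R\operatorname{Cov}\sigma)$. Also, $\operatorname{Var}\theta_j\ge\operatorname{Var}\sigma_j$ for every $j$.

*Proof.* Write $\theta=\sigma+\delta$, where each $\delta_j$ is a nonnegative multiple of $\sigma_j$. Then
$$\operatorname{tr}(R\Sigma)\ge\operatorname{tr}(R\operatorname{Cov}\sigma)+2\,\mathbb E[\delta^\top R(\sigma-m)].$$
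By hypothesis, $(R(\sigma-m))_j$ is nonnegative when $\sigma_j=1$ and nonpositive when $\sigma_j=-1$. So the last term is nonnegative. The same argument applies to a single coordinate. ∎

### A.2 Some pattern has probability greater than $\omega$

Call this pattern $\sigma^1$. Since the distribution is capped, another pattern $\sigma^0$ has probability $\omega$. Both have $s$ nonzero entries, so $\|\sigma^1-\sigma^0\|_1$ is even. Where they differ, set $z_j=\operatorname{sign}(\sigma^1_j-\sigma^0_j)$.

If the distance is at least $4$, let $J$ consist of at most four coordinates that contribute at least $4$ to it. The values of $\langle z_J,\theta\rangle$ on the two patterns then differ by at least $4$. By (3), $\mathcal V\ge16\omega^2\ge1\ge V$.

Suppose that the distance is $2$. Let $J_0$ be the set where the patterns differ, and let $X=\langle z,\theta\rangle$. Let $p$ be the probability that $\sigma$ differs from $\sigma^0$ outside $J_0$. Then $p\le1-2\omega\le\frac12$.

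On the complementary event, $\theta$ has exactly one nonzero entry in $J_0$. That event therefore splits into parts where $X\ge1$ and $X\le-1$, with probabilities $p_+,p_-\ge\omega$. Restricting the variance to this event gives
$$\operatorname{Var}X\ge\frac{4p_+p_-}{1-p}\ge\frac{4\omega(1-p-\omega)}{1-p}=V-\frac{4\omega^2p}{1-p}\ge V-2\omega p.$$
If $p=0$, we are done.

Otherwise, let $p_j=\mathbb P[\sigma_j\ne\sigma^0_j]$ for $j\notin J_0$. Then $p_j\le p\le\sum_jp_j$. Add to $J_0$ an index $l$ with the largest $p_l$, and give $z_l$ a random sign. By (3), (4), and Lemma 3,
$$\mathcal V\ge V-2\omega p+p_l(1-p_l)+3\omega\sum_{j\notin J_0\cup\{l\}}p_j(1-p_j).$$
If $p_j\le\frac13$ for all $j\ne l$, the last two terms total at least $2\omega\sum_jp_j\ge2\omega p$. If not, two of the $p_j$ lie in $(\frac13,\frac12]$. They contribute at least $\frac29(1+\frac34)>\frac14\ge2\omega p$. In both cases, $\mathcal V\ge V$.

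### A.3 Every pattern has probability at most $\omega$

Inequality (3) is invariant under permuting and negating coordinates. We may therefore assume that $m_1\ge\dots\ge m_d\ge0$. Let $\sigma^0=\sum_{j\le s}e_j$, and let $Q=\operatorname{tr}\operatorname{Cov}\sigma=s-\|m\|_2^2$.

If $Q\ge\frac43(1-\omega)$, then (3) with $J=\emptyset$ and Lemma 3 give $\mathcal V\ge vQ\ge V$. Assume from now on that $Q<\frac43(1-\omega)\le1$.

**Step 1: the contested coordinates.** Put $\gamma=\sum_{j\le s}(1-m_j)$ and $g=1+m_s-m_{s+1}$. Then $\gamma\ge\mathbb P[\sigma\ne\sigma^0]\ge1-\omega$. Also $\sum_{j>s}m_j\le\gamma$, because $\sum_jm_j\le s$. Hence
$$Q=\sum_{j\le s}(1-m_j)(1+m_j)-\sum_{j>s}m_j^2\ge\gamma g,$$
and it follows that
$$1\le g<\tfrac43,\qquad\gamma<1/g\le1.\tag{5}$$

Define a random integer vector $u$ and a set $F$ of remaining coordinates as follows.

- **Case I**, $m_s+m_{s+1}\le1$: let $u=(\sigma_s,\sigma_{s+1},\dots,\sigma_d)$ and $F=[s-1]$.
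- **Case II**, $m_s+m_{s+1}>1$: let $u=(1-\sigma_{s+1},1-\sigma_s,\dots,1-\sigma_1)$ and $F=\{s+2,\dots,d\}$.

Since $\sigma$ has exactly $s$ nonzero entries, $u$ is never zero. In both cases, $x=\mathbb Eu$ is nonnegative and nonincreasing, and
$$x_1+x_2\le1,\qquad2x_1\le1+x_1-x_2=g,\qquad\sum_{i\ge2}x_i\le\gamma.\tag{6}$$

Let $D_1$ be the indicator of $\sigma_F\ne\sigma^0_F$, and let $D_2$ be the indicator of $\|\sigma_F-\sigma^0_F\|_2^2\ge4$. Put $p=\mathbb ED_1$. In Case I, $D_1\le\sum_{j<s}(1-\sigma_j)$. In Case II, $D_1\le\|\sigma_F\|_0\le\sum_iu_i-1$. Either way,
$$p\le x_1+\gamma-1<\tfrac23.\tag{7}$$
By (4) and (7),
$$\operatorname{tr}\operatorname{Cov}\sigma_F\ge(1-p)(p+3\,\mathbb ED_2)\ge p(1-p)+\mathbb ED_2.\tag{8}$$

**Step 2: the design.** We give opposite signs to neighbours in the sorted order. This is a damped, randomized version of the alternating partition of Spencer and Winkler (1992).

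Let $n$ be the smaller of $r$ and the length of $u$. Let $J$ contain the coordinates underlying $u_1,\dots,u_n$, and index $z$ accordingly. Set $t_i=x_{i+1}/x_i$ for $i<n$, with $0/0=0$, and set $t_i=0$ for $i\ge n$.

Start from independent uniform signs $z_1,\dots,z_n$. A fair coin selects either the odd or the even indices $i<n$. For each selected $i$, replace $z_{i+1}$ by $-z_i$ with probability $t_i$. Then $R=\mathbb Ezz^\top+I_{J^c}$ has entry $-t_i/2$ between the $i$-th pair of neighbours. Its other off-diagonal entries vanish.

This matrix satisfies the hypothesis of Lemma 3. Indeed, $t_i\le1$ and $t_ix_i=x_{i+1}$. Also $t_i(1-x_{i+1})\le1-x_i$, since $x_i\ge x_{i+1}$ and $x_i+x_{i+1}\le1$. So the two neighbours $j,l$, in either order, satisfy $t_im_l\le m_j$ and $t_i(1-m_l)\le1-m_j$. The first inequality gives $t_i(1+m_l)\le1+m_j$. Finally, each coordinate has at most two neighbours.

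Define $\Gamma(u)=\sum_iu_i^2-\sum_it_iu_iu_{i+1}$. By (5) and (6), $x_i\le1/r$ for $i>r$, so
$$\Gamma(x)=x_1^2+\sum_{i>r}x_i^2\le x_1^2+1/r.$$
Lemma 3 and (8) now give
$$\operatorname{tr}(R\Sigma)\ge\mathbb E[\Gamma(u)+D_2]+p(1-p)-x_1^2-1/r.\tag{9}$$

**Step 3: a pointwise bound.** Let $\mathcal E=\{\sigma\ne\sigma^0,\ u_1\ge1\}$. We claim that $\Gamma(u)\ge1$ always, and that
$$\Gamma(u)+D_1+D_2\ge1+(2-t_1)u_1\quad\text{on }\mathcal E.\tag{10}$$

Pad $u$ with a zero at each end. Then $\Gamma(u)\ge\frac12\sum_i(|u_i|-|u_{i+1}|)^2\ge1$, which proves the first claim.

Next write $\Gamma(u)=u_1^2-t_1u_1u_2+\Gamma'$, where $\Gamma'$ is the same form on $u'=(u_2,u_3,\dots)$. If $u'\ne0$, padding $u'$ shows that $\Gamma'\ge1$. It also shows that $\Gamma'\ge3$ when $u_2=2$, and that $\Gamma'\ge4$ when all entries of $u'$ are even. There are four possibilities on $\mathcal E$.

- *$u'=0$.* In Case II this would force $\sigma=\sigma^0$. So we are in Case I, $u_1=1$, and $\sigma_F$ has an entry $-1$. The left side of (10) equals $3$.
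- *$u'\ne0$, $u_1=1$, and $D_1=1$.* Then $\Gamma(u)\ge\min\{2-t_1,\ 4-2t_1\}=2-t_1$.
- *$u'\ne0$, $u_1=1$, and $D_1=0$.* Counting nonzero entries of $\sigma$ excludes Case I, and in Case II it forces all entries of $u'$ into $\{0,2\}$. Then $\Gamma(u)\ge5-2t_1\ge3-t_1$.
- *$u'\ne0$ and $u_1=2$.* Then $\Gamma(u)\ge\min\{5-2t_1,\ 7-4t_1\}=5-2t_1$.

Each possibility gives (10).

**Step 4: averaging.** Let $\beta=\min\{x_1,\omega\}$, $\eta=x_1-\beta$, and $\eta'=\mathbb E[u_1\mathbf 1_{\mathcal E}]$. The pattern $\sigma^0$ has $u_1=1$ and probability at most $\omega$, so $\eta'\ge\eta$. Also $\mathbb E[D_1\mathbf 1_{\mathcal E}]\le\min\{p,\eta'\}$. Therefore
$$\mathbb E[\Gamma(u)+D_2]\ge1+(2-t_1)\eta'-\min\{p,\eta'\}\ge1+2x_1\eta-\min\{p,\eta\}.$$
The last step uses monotonicity in $\eta'$, and then $t_1\le2(1-x_1)$, which follows from $t_1\le1$ and $x_2\le1-x_1$.

We also have $p(1-p)-\min\{p,\eta\}\ge-\eta^2$. This is immediate if $\eta=0$ or $p\le\eta$. Otherwise, (5)–(7) give
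$$p+\eta\le2x_1+\gamma-1-\omega\le g+\frac1g-\frac54<1,$$
and hence $p(1-p)\ge\eta(1-\eta)$. Substituting into (9),
$$\operatorname{tr}(R\Sigma)\ge1-(x_1-\eta)^2-1/r=1-\beta^2-1/r.\tag{11}$$

**Step 5: conclusion.** Let $S=\sum_{j\notin J}\operatorname{Var}\theta_j$. Averaging (3) over the signs of Step 2 and using (11) gives
$$\mathcal V\ge1-\beta^2-1/r-(1-v)S.$$
Since $u_1$ is integer valued and $\beta\le x_1\le1-\beta$, we have $\operatorname{Var}u_1\ge x_1(1-x_1)\ge\beta(1-\beta)$. Averaging (3) over independent signs therefore gives
$$\mathcal V\ge\beta(1-\beta)+vS.$$
Combining the two bounds with weights $v$ and $1-v$ eliminates $S$:
$$\mathcal V\ge(1-\beta)(v+\beta)-v/r.$$
The product is concave in $\beta\in[0,\omega]$. Its endpoint values are $v\ge V$ and $4\omega(1-\omega)=V$. Hence $\mathcal V\ge V-v/r$. ∎

## Appendix B: Proofs of Lemma 2 and Proposition 1

*Proof of Lemma 2.* Let $\mathbb Q$ be the law of the trajectory in the reference environment. For one of the parameters $\theta$, the event that the output is wrong and $\operatorname{cost}(\theta)\le C$ has $\mathbb Q$-probability at least $1/(2d)$. We have
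$$\ln\frac{d\mathbb Q}{d\mathbb P_\theta}=\operatorname{cost}(\theta)+Y,\qquad Y=\sum_t(q_t-\langle a_t,\theta\rangle)(y_t-q_t).$$
For every $\lambda$, $\mathbb E_{\mathbb Q}\exp\{\lambda Y-\lambda^2\operatorname{cost}(\theta)\}=1$. With $x=2\sqrt{C\ln(4d)}$, Markov's inequality gives
$$\mathbb Q[\operatorname{cost}(\theta)\le C,\ Y>x]\le e^{-x^2/(4C)}=\frac1{4d}.$$
Hence the error probability under $\theta$ is at least $e^{-C-x}/(4d)$, which is the stated bound. ∎

*Proof of Proposition 1.* (a) Take $q_t=\langle a_t,\theta^{\rm c}\rangle$. The costs of the $\theta^{j,+}$, $j\ge s$, sum to at most $T\theta_{\min}^2vd/2$. Any output is wrong for at least $d-k$ of them. The cheapest of these costs at most $T\theta_{\min}^2vd/(2(d-k))$, and Lemma 2 applies.

(b) Let $X$ be the design matrix. Averaged over all the pairs $(\theta,\theta')$ in the statement, $\|X(\theta-\theta')\|_2^2$ is at most $2T\theta_{\min}^2v$. So it is at most $2T\theta_{\min}^2v/f$ for some pair with no common answer. This pair is determined before any reward is drawn. Use its midpoint as the reference. Both costs are at most $T\theta_{\min}^2v/(4f)$, and Lemma 2 applies.

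(c) Pull each arm $a$ exactly $\lfloor T\nu_a\rfloor$ times, so that $X^\top X\succeq(Tv-O(1))I$. Output the positions and signs of the $s$ entries of largest magnitude in the least squares estimate $\hat\theta$. An error implies $\sigma_j^*\hat\theta_j\pm\hat\theta_l\le0$ for some sign, some $j$ in the support, and some $l$ outside it. Each such variable has mean at least $\theta_{\min}$ and variance proxy at most $2/(Tv-O(1))$. The error probability is therefore at most $2sd\exp\{-T\theta_{\min}^2v/4+O(1)\}$. ∎

## Appendix C: Proofs of Theorem 3 and Corollary 2

We use Theorem 5.39 of Vershynin (2012). It states that if an $n\times d'$ matrix has independent subgaussian rows with identity second-moment matrix, then its smallest singular value is at least $\sqrt n-C\sqrt{d'}-t$ with probability at least $1-2e^{-ct^2}$. The constants depend only on the subgaussian norm of the rows.

*Proof of Theorem 3.* Bernstein's inequality and $\ln K=o(d)$ give
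$$\max_a\|a\|_2^2\le(v+o(1))d\tag{12}$$
with probability tending to one. Apply Theorem 2 with $\mathcal L=\{s+1,\dots,d\}$ and with $\min\{b^2,v+o(1)\}$ in place of $v$. Together with Proposition 1(a) and (b), this gives all the upper bounds on the exponents. For $E_{{\rm scr},s}$, we use Proposition 1(a) when $v\le\frac34b^2$, and the last sentence of Theorem 2 otherwise.

For achievability, fix a finite $r\ge4$, a number $\varepsilon\in(0,1)$, and a finite $b'\ge\sqrt v$ with $\mathbb P[\xi\ge b']>0$. Given $J$ and $z$ with $|J|\le r$, keep the arms with $z_ja_j\ge b'$ for all $j\in J$. There are $\Omega(K)$ of them, except with probability $e^{-\Omega(K)}$.

Conditionally on which arms are kept, these arms are i.i.d. with independent coordinates. Their second-moment matrix is
$$M_0=\bar b^2zz^\top+\varsigma^2I_J+vI_{J^c}\succeq b'^2zz^\top+vI_{J^c},$$
where $\bar b$ and $\varsigma^2$ are the mean and variance of $\xi$ given $\xi\ge b'$.

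Every linear form in a kept arm is a constant plus a weighted sum of independent centred variables with two fixed subgaussian laws. Its subgaussian norm is therefore at most a constant times its $L_2$ norm, uniformly in $d$. Whiten on the range of $M_0$ and apply the cited theorem. Since $K/d\to\infty$, the uniform distribution $\nu$ on the kept arms satisfies $M(\nu)\succeq(1-\varepsilon)M_0$, except with probability $e^{-\Omega(K)}$.

There are at most $(2d+1)^r$ pairs $(J,z)$. So $\mathcal A$ is $(r,\sqrt{1-\varepsilon}\,b',(1-\varepsilon)v)$-rich with probability tending to one. Apply Theorem 1 and Proposition 1(c), and then let $r\to\infty$, $\varepsilon\to0$, and $b'\to b$. ∎

*Proof of Corollary 2.* (a) Almost surely, each of the finitely many parameters has a unique best arm. Sign recovery determines the parameter, so achievability follows from Theorem 3.

For the converse, let $a$ be the best arm for $\theta^{j,\pm}$. We claim that $\pm a_j\to b$ in probability. For bounded $\xi$, this holds because the best mean tends to $sb\theta_{\min}$. For Gaussian $\xi$, the variable $\pm a_j$ equals the best mean divided by $s\theta_{\min}$, which tends to infinity, plus an independent Gaussian of variance $v(1-1/s)$.

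It follows that $\theta^{j,+}$ and $\theta^{j,-}$ share a best arm with probability $o(1)$. For $l\ge s$ with $l\ne j$, the entry $a_l$ plays no part in selecting $a$ and has the law of $\xi$. Since $\mathbb P[|\xi|=b]=0$, the claim applied to $\theta^{l,+}$ and $\theta^{l,-}$ shows that $a$ is best for one of them with probability $o(1)$.

By Markov's inequality, with probability tending to one, the condition on answers in Theorem 2 holds for a set $\mathcal L$ of size $(1-o(1))d$, and Proposition 1(b) holds with $f=1-o(1)$. Together with (12), these give the converse.

(b) The unique best arm is $b_*\sigma^*$, so BAI is the same task as sign recovery. Adding arms preserves achievability. The new arms satisfy (12), because $sb_*^2=O(\ln(Kd))=o(d)$ with probability tending to one. All entries have magnitude at most $(1+1/d)b$. Theorem 2, Proposition 1(b), and the continuity of $G$ complete the proof. ∎

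## Appendix D: The Exponents Guaranteed by Lasso-OD and PopArt-OD

Suppose that $\|a\|_2^2\le vd$ for every arm, and let $M$ be the Gram matrix of phase 1.

The bound in Theorem 3 of Yavas and Tan (2023) contains a term with exponent at most $\lambda_{\rm init}^2/(32x_{\max}^2)$, where $x_{\max}^2=\max_jM_{jj}$. Its hypothesis requires $\lambda_{\rm init}\le\theta_{\min}\phi^2/(4s)$, where $\phi^2$ is the compatibility constant. Testing the definition of $\phi^2$ with random signs on the $s$ smallest diagonal entries gives
$$\phi^2\le\operatorname{tr}(M)/d\le\min\{v,x_{\max}^2\}.$$
The exponent is therefore at most $v\theta_{\min}^2/(512s^2)$.

Their bound for PopArt-OD contains a term with exponent at most $\theta_{\min}^2/(32H_*^2)$, where
$$H_*^2=\max_j(M^{-1})_{jj}\ge1/\min_jM_{jj}\ge1/v.$$
That exponent is at most $v\theta_{\min}^2/32$.
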